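# A Short Proof of Equilibrium Existence for Cell Association with a Dynamic Offset

Claude

*Autonomous unpublished manuscript*

*Abstract*—We revisit the Bayesian association game of Haddad, Sidi, Wiecek and Altman. Users with independent demands and Rayleigh channels each see one bit about their own channel, and choose between a constant WiFi throughput and a Shannon rate on a shared 3G cell. The main equilibrium theorem for this game asserts that the symmetric $n$-user version has a pure Bayes-Nash equilibrium, and lists its types. We prove existence from a single identity for the known sum-capacity potential, with no case analysis and no symmetry assumption. The published list of six types needs a correction: for every $n\ge3$ there are parameters for which all pure equilibria are of a seventh type. We give necessary and sufficient conditions for all seven. We also derive the optimal offset in the symmetric game, when the base station may select among the equilibria and a zero offset is allowed.

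*Index Terms*—WLAN, 3G, association problem, Bayes-Nash equilibrium, potential game, Stackelberg equilibrium.

## I. INTRODUCTION

A terminal covered by both WiFi and 3G must choose a network while knowing little about its own channel and less about those of the others. In [1], this is modeled as a Bayesian game in which each user learns only whether his channel gain exceeds a threshold, the *offset*, set by the base station (BS). The analysis rests on the existence of a pure equilibrium for every offset. We take the $n$-user existence and classification result [1, Prop. 4] as the main theorem. Its proof expands the utilities into $(n-1)$-fold integrals, compares them by stochastic dominance of binomial and hypergeometric laws, and ends with a case analysis. Two asymmetric users are treated by a separate enumeration [1, Prop. 1].

Potential functions [2] offer another route. They were applied to power control in [3], and the logarithm of the total received power was shown to give a potential for base station selection in [4]. In [5], this potential is averaged over the fading. Passing from a potential in each state to one for privately informed players is also standard [6], and appears for multiple access channels in [7]. In [8], a different cellular/WiFi selection game is shown to have a Bayesian potential.

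In this paper, we observe that the potential of [4], [5], reduced by the WiFi throughput that the 3G users give up, settles the game of [1] in a few lines. The method belongs to the works above, but we use none of their results and know of no earlier application of it to this game. The proof has two advantages: (i) it needs no comparison of utilities across profiles, so the auxiliary lemma of [1] disappears, and (ii) it covers any number of asymmetric users, an extension anticipated but not proved in [1].

The theorem cannot be proved exactly as printed. Its case (f), and the claim that six types suffice, are false (Section V). We prove the existence claim and cases (a)–(e) unchanged, correct (f), and give the exact condition for the three-policy equilibria that [1] regards as optional. Numbering and corrections refer to the arXiv text of [1].

The whole proof of the main theorem consists of (2), (3) and the proof of Proposition 2. The remaining propositions explain the correction and treat the choice of the offset.

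## II. SYSTEM MODEL

There are $n$ users. User $i$ has a channel gain $h_i$ with density $\lambda_ie^{-\lambda_ih}$, and a demand $b_i\in\{0,1\}$ with $\Pr(b_i=1)=\beta_i\in(0,1]$. All these variables are independent. Given a threshold $\Psi_i\in(0,\infty)$, he observes $b_i$ and his state $s_i=\mathbb 1_{\{h_i>\Psi_i\}}$, which is *bad* (0) or *good* (1).

A policy $P_i$ selects WiFi ($W$) or 3G ($C$) in each state. We write it as a two-letter word with the bad state first, and put $a_i=\mathbb 1_{\{P_i(s_i)=C\}}$. A profile is $\mathbf P=(P_1,\dots,P_n)$.

### A. WiFi Throughput

A user on WiFi receives a constant throughput $v>0$.

### B. 3G Throughput

Let $p>0$ be the transmit power and $\sigma^2>0$ the noise variance. On 3G, user $i$ receives $R(h_i,I_i)$, where

$$R(h,I)=\log\Big(1+\frac{ph}{\sigma^2+pI}\Big),\qquad I_i=\sum_{j\ne i}a_jb_jh_j .$$

His utility for choosing $C$ in state $s$ is

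$$C^i(s)=\mathbb E\big[R(h_i,I_i)\mid b_i=1,\ s_i=s\big], \tag{1}$$

which depends on $\mathbf P$ only through the other users' policies. Since $R$ increases strictly in $h$, and $I_i$ is independent of $(h_i,b_i)$,

$$C^i(0)<\mathbb E\,R(\Psi_i,I_i)<C^i(1). \tag{2}$$

**Definition 1** (Bayes-Nash equilibrium). *A profile is a (pure) equilibrium if, for all $i$ and $s$, we have $C^i(s)\ge v$ when $P_i(s)=C$ and $C^i(s)\le v$ when $P_i(s)=W$.*

By (2), no equilibrium contains the policy $CW$. Allowing this policy, which [1] discards, therefore changes nothing. For the other three policies, (2) reduces the definition to

$$CC:\ C^i(0)\ge v,\qquad WC:\ C^i(0)\le v\le C^i(1),\qquad WW:\ C^i(1)\le v. \tag{3}$$

## III. THE TWO-USER CASE

The idea is already visible for two users. With $x_j=a_jb_jh_j$, the 3G rate of user 1 is

$$R(h_1,x_2)=\log(\sigma^2+ph_1+px_2)-\log(\sigma^2+px_2),$$

and likewise for user 2. Each user's rate is thus the increase that his arrival causes in the same quantity, $\log(\sigma^2+px_1+px_2)$.

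**Proposition 1.** *The two-user game has a pure equilibrium. A pair of policies from $\{WW,WC,CC\}$ is an equilibrium iff both users satisfy (3).*

Written out for the nine pairs, this is [1, Prop. 1]. The characterization was shown in Section II, and existence is the case $n=2$ of the next proposition.

## IV. THE MULTI-USER CASE

### A. The non-cooperative equilibrium

The game is *symmetric* if all users have the same parameters $\lambda,\beta,\Psi$. A profile then has *statistics* $[k,l]$ if $k$ users play $CC$, $l$ play $WC$, and the rest play $WW$. Opponents with statistics $[k,l]$ cause the interference

$$I_{k,l}=\sum_{j=1}^{k}b_jh_j+\sum_{j=k+1}^{k+l}s_jb_jh_j .$$

With $h$ a further independent gain, the 3G utilities against them in the bad and good states are

$$B(k,l)=\mathbb E[R(h,I_{k,l})\mid h\le\Psi],\qquad G(k,l)=\mathbb E[R(h,I_{k,l})\mid h>\Psi].$$

These are the quantities $C^i_{[k,l]}(0)$ and $C^i_{[k,l]}(1)$ of [1]. They do not depend on $n$.

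**Proposition 2** (Main theorem).

1) *For every $n$, the game of Section II, symmetric or not, has a pure Bayes-Nash equilibrium.*

2) *In the symmetric game, the pure equilibria are exactly the profiles in the following table, where $0<k<n$.*

| Type | Statistics | Condition |
|---|---|---|
| (a) | $[0,0]$ | $G(0,0)\le v$ |
| (b) | $[0,k]$ | $B(0,k-1)\le v\le G(0,k-1)$ and $G(0,k)\le v$ |
| (c) | $[0,n]$ | $B(0,n-1)\le v\le G(0,n-1)$ |
| (d) | $[k,n-k]$ | $B(k-1,n-k)\ge v$ and $B(k,n-k-1)\le v\le G(k,n-k-1)$ |
| (e) | $[n,0]$ | $B(n-1,0)\ge v$ |
| (f) | $[k,0]$ | $B(k-1,0)\ge v\ge G(k,0)$ |
| (g) | $[k,l]$, $0<l<n-k$ | $B(k-1,l)\ge v\ge G(k,l)$ and $B(k,l-1)\le v\le G(k,l-1)$ |

*Proof:* 1) Among the $4^n$ profiles, choose one that maximizes the finite quantity

$$\Phi(\mathbf P)=\mathbb E\Big[\log\Big(\sigma^2+p\sum_{j}a_jb_jh_j\Big)-v\sum_j a_jb_j\Big].$$

In any profile, changing $P_i(s)$ from $W$ to $C$ adds $R(h_i,I_i)-v$ to the bracket on the event $\{b_i=1,\ s_i=s\}$, and leaves it unchanged elsewhere. Hence $\Phi$ changes by

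$$\Pr(b_i=1,\ s_i=s)\,\big(C^i(s)-v\big),$$

and the reverse move changes it by the opposite amount. The probability is positive, and no move increases $\Phi$ at the maximizer. So there $C^i(s)\le v$ whenever $P_i(s)=W$, and $C^i(s)\ge v$ whenever $P_i(s)=C$. This is Definition 1.

2) Under statistics $[k,l]$, a user playing $CC$, $WC$ or $WW$ faces $[k-1,l]$, $[k,l-1]$ or $[k,l]$, respectively. The table is (3), written for each of the seven nonempty sets of policies in use. ∎

Rows (a)–(e) are those of [1, Prop. 4]. Row (g) is the additional equilibrium mentioned there, with the necessary condition $B(k,l-1)\le v$ added. In place of row (f), it is claimed in [1] that $[k,0]$ is an equilibrium whenever

$$B(k-1,n-k)\ge v\ge G(k,n-k-1). \tag{4}$$

This condition counts the $WW$ users as if they played $WC$, and Section V shows that it is not sufficient. It does imply the following.

**Proposition 3.** *If (4) holds in the symmetric game for some $0<k<n$, then there is a pure equilibrium in which at least $k$ users play $CC$ and at least one plays $WW$.*

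The proof is in Appendix A. For this and the later results we use

$$F(k+1,l)\le F(k,l+1)\le F(k,l)\qquad\text{for }F=B,\,G. \tag{5}$$

These inequalities hold because $b_jh_j\ge s_jb_jh_j\ge0$ and $R$ decreases in $I$.

### B. The hierarchical equilibrium

In the symmetric game, the utility of the BS is the expected number of active 3G users,

$$U=\beta\,(k+le^{-\lambda\Psi}).$$

A centralized BS attains the maximum $n\beta$ by imposing $CC$ on everyone. A Stackelberg BS chooses the threshold and, as in [1, Prop. 5], selects among the resulting equilibria. We also admit $\Psi=0$, where equilibria are defined by the table with the limiting value $B=0$.

**Definition 2** (Bayes-Stackelberg equilibrium). *A pair $(\Psi,[k,l])$ is a Stackelberg equilibrium if it maximizes $U$ subject to $[k,l]$ being an equilibrium at the threshold $\Psi\ge0$.*

Let $D(k)=\mathbb E\,R(h,I_{k,0})$, which does not depend on $\Psi$ and is nonincreasing in $k$. Let $k^*$ be the least $k\ge0$ such that $k=n$ or $D(k)\le v$. For $0<k+l\le n$, put

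$$m_{k,l}(\Psi)=\min\{B(k-1,l),\ G(k,l-1)\},$$

omitting any term with a negative argument. Call $[k,l]$ a *candidate* if $m_{k,l}(\Psi)=v$ has a root $\Psi_{k,l}\ge0$, and either $k+l=n$ or $G(k,l)\le v$ at that root.

**Proposition 4.** *In the symmetric game:*

(a) *If $k^*=n$, then $B(n-1,0)\ge v$ for all large $\Psi$, and any $\Psi$ satisfying this inequality forms a Stackelberg equilibrium with $[n,0]$.*

(b) *If $k^*<n$, then there are candidates with $k+l>k^*$. Any of them that maximizes $\beta(k+le^{-\lambda\Psi_{k,l}})$ forms a Stackelberg equilibrium with its unique root $\Psi_{k,l}$.*

(c) *With all other parameters fixed, the optimal value of $U$ tends to infinity with $n$.*

The proof is in Appendix B. Parts (a) and (b) are the procedure of [1, Prop. 5], with the boundary cases specified and without its upper cutoff $n^*$ on $k+l$. By (c), no cutoff independent of $n$ is valid. For the same reason, the price of anarchy $n\beta/U$ is $o(n)$, rather than linear as stated in [1, Cor. 4].

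## V. AN ILLUSTRATION

The following example shows that type (g) cannot be left out.

**Proposition 5.** *Let $p=\lambda=1$, $\beta=1/2$ and $\Psi=\ln2$. For all sufficiently small $\sigma>0$ there is a $v>0$ such that, for every $n\ge3$, all pure equilibria of the symmetric game have statistics $[1,1]$.*

*Proof:* Let $\sigma\le1$ and $T=\log(1/\sigma^2)$. The event $I_{k,l}=0$ has probability $(1/2)^k(3/4)^l$, and on it $\log h\le R-T\le\log(1+h)$. Off this event, $0\le R\le\sum_{j\le k+l}\log(1+h/h_j)$. These bounds are integrable and do not involve $\sigma$. Hence, for fixed $k$ and $l$, both $B(k,l)$ and $G(k,l)$ equal

$$(1/2)^k(3/4)^l\,T+O(1)\qquad\text{as }\sigma\to0 .$$

We have $\frac38<\frac{27}{64}<\frac12<\frac9{16}$, and $B(1,0)<G(1,0)$ by (2). So for small $\sigma$ we can choose $v$ with

$$G(1,1)<G(0,3)<B(1,0)<v<G(1,0)<B(0,2). \tag{6}$$

Now (3) and (5) exclude every $[k,l]$ other than $[1,1]$:

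- If $k\ge2$, a $CC$ user has $C^i(0)\le B(1,0)<v$.
- If $k=1$ and $l=0$, a $WW$ user has $C^i(1)=G(1,0)>v$.
- If $k=1$ and $l\ge2$, a $WC$ user has $C^i(1)\le G(1,1)<v$.
- If $k=0$ and $l\ge4$, a $WC$ user has $C^i(1)\le G(0,3)<v$.
- If $k=0$ and $l\le3$, some user faces at most two $WC$ opponents. He chooses $W$ in the bad state although $C^i(0)\ge B(0,2)>v$. ∎

Every pure equilibrium here uses all three policies, while each of the six types of [1] uses at most two. Moreover, for $n=3$ and $k=1$, (6) implies (4), although $[1,0]$ is not an equilibrium.

## VI. CONCLUSION

In the game of [1], a user's 3G rate is his marginal contribution to the logarithm of the total received power. This identity gives a pure equilibrium for any number of users, symmetric or not. The classification then follows from the definition, and it must include equilibria that use all three policies.

## REFERENCES

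[1] M. Haddad, H. Sidi, P. Wiecek and E. Altman, "Automated dynamic offset applied to cell association," arXiv:1207.6087.

[2] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[3] G. Scutari, S. Barbarossa and D. P. Palomar, "Potential games: A framework for vector power control problems with coupled constraints," in *Proc. IEEE ICASSP*, 2006.

[4] S. M. Perlaza, E. V. Belmega, S. Lasaulce and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," arXiv:0908.1667.

[5] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas and S. Lasaulce, "Distributed learning policies for power allocation in multiple access channels," arXiv:1103.3541.

[6] R. van Heumen, B. Peleg, S. Tijs and P. Borm, "Axiomatic characterizations of solutions for Bayesian games," *Theory and Decision*, vol. 40, 1996.

[7] P. Narayanan and V. Sharma, "Stochastic games on a multiple access channel," arXiv:1210.7859.

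[8] M. H. Cheung, F. Hou, J. Huang and R. Southwell, "Congestion-aware distributed network selection for integrated cellular and Wi-Fi networks," arXiv:1703.00216.

[9] S.-F. Cheng, D. M. Reeves, Y. Vorobeychik and M. P. Wellman, "Notes on equilibria in symmetric games," in *Proc. GTDT*, pp. 71–78, 2004.

## APPENDIX

### A. Proof of Proposition 3

We add $CC$ users one at a time, in the spirit of the argument for symmetric two-strategy games in [9].

*Proof:* For $0\le j\le n$, let $l_j$ be the least $l\ge0$ such that $j+l=n$ or $G(j,l)\le v$. Under $[j,l_j]$, any $WW$ users satisfy (3). By minimality, any $WC$ users have $G(j,l_j-1)>v$. Also,

$$l_j>0\ \Longrightarrow\ l_{j+1}\le l_j-1, \tag{7}$$

because either $j+l_j=n$, or $G(j+1,l_j-1)\le G(j,l_j)\le v$ by (5).

Start at $j=k$, and increase $j$ by one as long as $l_j>0$ and $B(j,l_j-1)>v$. The process stops because $l_n=0$, and at that point any $WC$ users satisfy (3).

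The $CC$ users satisfy (3) throughout. At the start, $B(k-1,l_k)\ge B(k-1,n-k)\ge v$ by (5) and (4). After a step from $j$ to $j+1$, we have $B(j,l_{j+1})\ge B(j,l_j-1)>v$ by (5) and (7). The final profile is therefore an equilibrium with $j\ge k$.

Finally, $k+l_k<n$ by (4), and $j+l_j$ never increases during the process, by (7). So some user plays $WW$. ∎

### B. Proof of Proposition 4

*Proof:* Let $\xi$ be uniform on $(0,1)$ and independent of the opponents. A user's gain in the bad and good states can be realized as

$$-\lambda^{-1}\ln\big(1-\xi(1-e^{-\lambda\Psi})\big)\qquad\text{and}\qquad\Psi-\lambda^{-1}\ln\xi .$$

Both are continuous and strictly increasing in $\Psi$. The interference $I_{k,l}$ is nonincreasing in $\Psi$, and almost surely continuous at any given $\Psi$. So $B$, $G$ and $m_{k,l}$ are strictly increasing on $[0,\infty)$, and continuous by dominated convergence. In particular, roots are unique. As $\Psi\to\infty$, monotone convergence gives

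$$B(k,l)\to D(k),\qquad G(k,l)\to\infty. \tag{8}$$

(a) Here $B(n-1,0)\to D(n-1)>v$. Whenever $B(n-1,0)\ge v$, the profile $[n,0]$ is an equilibrium and attains the upper bound $n\beta$.

(b) Every candidate is an equilibrium at its root. Indeed, the only condition left to check is $B(k,l-1)\le v$ when $l>0$, and by (2) and (5), $B(k,l-1)$ is at most each term of $m_{k,l}$. It remains to show that every equilibrium is matched or beaten by a candidate with $k+l>k^*$.

Suppose $k+l>k^*$. Then $m_{k,l}(0)\le v$, since it equals $0$ if $k>0$, and equals $D(l-1)\le D(k^*)\le v$ if $k=0$. If $[k,l]$ is an equilibrium at $\Psi$, then $m_{k,l}(\Psi)\ge v$, so there is a root $\Psi_{k,l}\le\Psi$. Lowering the threshold to this root preserves the condition $G(k,l)\le v$, where it is required, and does not lower $U$. Thus $[k,l]$ is a candidate with at least the same utility.

An equilibrium with $k+l\le k^*$ has $U\le\beta k^*$, which is less than the utility of $[k^*,n-k^*]$ at any threshold. The latter is a candidate: it has no $WW$ user, its function $m$ is at most $v$ at $0$, and by (8) this function tends to $D(k^*-1)>v$, or to infinity if $k^*=0$.

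(c) Fix $\mu>0$ and let $n>\mu/\beta$. If $k^*=n$, the optimal utility is $n\beta>\mu$. Otherwise, define $\Psi$ by $n\beta e^{-\lambda\Psi}=\mu$. Keeping only the event of no interference gives

$$m_{0,n}(\Psi)=G(0,n-1)\ge(1-\mu/n)^{n-1}\log(1+p\Psi/\sigma^2),$$

and the right side tends to infinity with $n$. Since $m_{0,n}(0)\le v$, for large $n$ the profile $[0,n]$ is a candidate with $\Psi_{0,n}\le\Psi$, and so with utility at least $\mu$. As $\mu$ was arbitrary, (c) follows. ∎
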